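# Propagating Uncertainty without Counts or Replay: Minimax-Optimal Wasserstein Q-Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a temporal difference learner explore a continuous domain efficiently if it sees each transition once and then discards it? The known guarantee for Wasserstein Q-Learning needs visit counts, and so holds only in finite problems. Efficient algorithms for linear MDPs either store their data or regenerate it from resets. We introduce *Streaming Wasserstein Q-Learning* (SWQL), which needs no counts, stored transitions or resets. On a single trajectory of a $d$-dimensional linear MDP with effective horizon $H=1/(1-\gamma)$, it keeps $\widetilde O(d^3H)$ numbers in memory and has regret $\widetilde O(dH^{3/2}\sqrt T+\mathrm{poly}(d,H))$. The leading term matches the lower bound for algorithms with unlimited memory. SWQL uses the propagated uncertainty to decide when to refresh its targets. A volume inequality shows that this happens only $\widetilde O(dH)$ times.

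## 1 Introduction

A temporal difference (TD) update contains two kinds of uncertainty. One comes from sampling the transition, and the other is inherited from the next state. Wasserstein Q-Learning (WQL), due to Metelli, Likmeta and Restelli [1], represents both through distributions over action values. They prove that a modified version, MWQL, has regret $\widetilde O(H^{5/2}\sqrt{|\mathcal S||\mathcal A|T})$. They also point out that MWQL does not extend to continuous problems, because it averages the two kinds of uncertainty at rates defined by visit counts.

This difficulty is shared by other TD methods. Old TD targets become obsolete and must be forgotten. In a table, counts tell each entry how quickly to forget [2]. With function approximation, the usual solution is to store every transition and recompute its target [3, 4, 5], so memory grows linearly with time. Zanette and Wainwright [6] avoid storage by running old policies again from the initial distribution, which requires resets.

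We show that neither device is needed in linear MDPs, even for the optimal rate. We regress TD-target posteriors on features while the next-state posterior is held fixed. We replace that posterior when the uncertainty removed along the trajectory exceeds the sampling uncertainty incurred (Section 3). Each replacement multiplies the volume of a convex body in $\mathbb R^d$ by a fixed factor, so there are few replacements. Adding variance reduction gives SWQL (Section 4), whose guarantees are stated in Section 5.

To our knowledge, SWQL is the first algorithm for linear MDPs with $\sqrt T$ regret and memory logarithmic in $T$ on a single trajectory. We also know of no published algorithm, with any amount of memory, that attains the minimax rate in discounted linear MDPs. Section 6 discusses earlier work. Proofs are in Appendices A and B.

## 2 Preliminaries

**Linear Markov Decision Processes** The state space $\mathcal S$ is measurable, the action space $\mathcal A$ is finite, rewards lie in $[0,1]$, and $\gamma\in[0,1)$. For $x=(s,a)$, let $r(x)$ be the mean reward and write
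$$Pf(x)=\mathbb E[f(S')\mid x],\qquad \mathcal Bf=r+\gamma Pf .$$
The optimal values satisfy $q^*=\mathcal Bv^*$ and $v^*(s)=\max_aq^*(s,a)$.

**Assumption 2.1** (Linear MDP [3]). *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $r=\langle\phi,\theta_r\rangle$ and $Pf=\langle\phi,\theta_f\rangle$ for every bounded measurable $f$. The unknown vectors satisfy $\|\theta_r\|_2\le\sqrt d$ and $\|\theta_f\|_2\le\sqrt d\|f\|_\infty$.*

**Performance Indices** At step $t$ the agent is at $X_t=(S_t,A_t)$ and then observes $R_{t+1}$ and $S_{t+1}$. We assume no mixing or reachability. Let $\mathcal F_t$ be the history through $X_t$ and let $\phi_t=\phi(X_t)$. As in [1, Theorem 5.1], the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\ell_t,\qquad \ell_t=v^*(S_t)-\mathbb E\Big[\sum_{i\ge t}\gamma^{i-t}R_{i+1}\,\Big|\,\mathcal F_t\Big]\in[0,H].$$
Behavior after step $T$ is arbitrary. The action gap is $\Delta_t=v^*(S_t)-q^*(X_t)$. Given $T$ and $\delta\in(0,1)$, we set
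$$\iota=\log\frac{24H^2T}{\delta},\quad M=9dH\iota,\quad \beta=12\sqrt d\,\iota,\quad \kappa=\frac1{\sqrt d},\quad D=5\cdot10^5d^3H^5\iota^4 .$$

**Particle Posteriors** We use the particle model of [1] with two equally weighted particles $y^-\le y^+$. The squared Wasserstein distance between two such distributions is half the sum of the squared differences of corresponding particles. A barycenter therefore averages each particle separately.

## 3 How to Propagate Uncertainty without Counts?

### 3.1 Modeling Uncertainty via Frozen Posteriors

Time is divided into *epochs*, and $k(t)$ denotes the epoch of step $t$. Epoch $k$ has a *frozen Q-posterior* with particles $Q_k^-\le Q_k^+$, which acts as a target network. Its V-posterior and width are
$$V_k^\pm(s)=\max_aQ_k^\pm(s,a),\qquad W_k=V_k^+-V_k^- .$$
This particle-wise maximum replaces the estimators of the maximum in [1]. The TD-target posterior at step $t$ has particles $y_t^\pm=R_{t+1}+\gamma V^\pm_{k(t)}(S_{t+1})$.

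### 3.2 Propagating Uncertainty via Regression

We fit linear particles by minimizing the quadratic cost of Section 2, with a ridge penalty and no ordering constraint. This gives the recursion
$$\Sigma\leftarrow\Sigma+\phi_t\phi_t^\top,\qquad \theta^\pm\leftarrow\theta^\pm+\Sigma^{-1}\phi_t\big(y_t^\pm-\langle\phi_t,\theta^\pm\rangle\big).\tag{1}$$
With one-hot features, (1) is the Wasserstein TD update of [1] with rate $1/(n+1)$ at the $n$-th visit.

With general features, past targets can receive negative weights. An average of optimistic targets from different epochs then need not be optimistic. We therefore restart (1) in every epoch. The next definition isolates what we need from the regression.

**Definition 3.1** (Predictor). *At step $t$, a predictor supplies functions $(c_t^-,c_t^+,b_t)$ on $\mathcal S\times\mathcal A$, with $b_t\ge0$. After absorbing the transition it supplies $(c_{t+}^-,c_{t+}^+,b_{t+})$. This is also the triple of step $t+1$, unless a new epoch starts. We require that $b_{t+}\le b_t$ and that $b_{t+}$ be $\mathcal F_t$-measurable.*

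*A triple of epoch $k$ is* valid *if $|c^\pm-\mathcal BV_k^\pm|\le b$ everywhere. The predictor is* valid until $\tau$ *if all triples up to and including $(c_\tau^-,c_\tau^+,b_\tau)$ are valid.*

With $k=k(t)$, the *running Q-posterior* and its width at the current state are
$$U_t=\min\{Q_k^+,c_t^++3b_t\},\qquad L_t=\max\{Q_k^-,c_t^--3b_t\},\tag{2}$$
$$w_t=\max_aU_t(S_t,a)-\max_aL_t(S_t,a).$$

### 3.3 Deciding When to Refresh

For $p\in\{1,2\}$, we accumulate over the current epoch
$$G_p=\sum_t\big(W_k(S_t)^p-w_t^p\big),\qquad J_p=H^{p-1}\sum_t\big(8b_t(X_t)\big)^p .$$
Here $G_p$ measures uncertainty that has been removed but not yet propagated, and $J_p$ measures sampling uncertainty. The epoch ends as soon as
$$G_p\ge J_p+30H^{p+1}\iota\quad\text{for some }p\in\{1,2\}.\tag{3}$$

We will show that (3) forces $PW_k^p+1/T$ to fall by a factor $1-1/(4H)$ at some state-action pair. In a continuous domain, that pair may be different every time. The following inequality nevertheless limits the number of such decreases.

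**Proposition 3.1.** *Let $f_1\ge f_2\ge\dots\ge f_{n+1}\ge\eta>0$ be functions that are linear in $\phi$. Then*
$$\prod_{k=1}^n\sup_x\frac{f_k(x)}{f_{k+1}(x)}\le\Big(\sup_x\frac{f_1(x)}{f_{n+1}(x)}\Big)^d.$$

The exponent is sharp: take one-hot features and halve one coordinate at a time.

## 4 Streaming Wasserstein Q-Learning

Let $\mathrm{clip}(y;l,u)$ be the projection of $y$ on $[l,u]$.

> **Algorithm 1: SWQL.** Start with $k=1$, $Q_1^-\equiv0$ and $Q_1^+\equiv H$. For $t=1,\dots,T$:
>
> 1. Take $A_t\in\arg\max_aU_t(S_t,a)$ and observe $R_{t+1},S_{t+1}$.
> 2. Update the predictor and the sums $G_p,J_p$. Discard the transition.
> 3. If (3) holds, set
> $$Q_{k+1}^+=\mathrm{clip}(c_{t+}^++b_{t+};Q_k^-,Q_k^+),\qquad Q_{k+1}^-=\mathrm{clip}(c_{t+}^--b_{t+};Q_k^-,Q_{k+1}^+),$$
> and start epoch $k+1$ with $G_p=J_p=0$.

The intervals $[Q_k^-,Q_k^+]$ are always nested, and so are the intervals $[V_k^-,V_k^+]$. It remains to specify the predictor. Restarts alone would cost a factor $\sqrt M$ in regret. To avoid this, we learn most of each target in a regression that is never restarted.

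**Reference Values** Let $j_k(s)$ be the first $j\le k$ with $W_j(s)\le\kappa$, or $k$ if there is none. Define $\bar V_k^\pm(s)=V^\pm_{j_k(s)}(s)$. Nestedness gives, for $k'\ge k$,
$$0\le\pm(\bar V_k^\pm-V_k^\pm)\le\kappa,\qquad |\bar V_{k'}^\pm-\bar V_k^\pm|\le W_k\mathbf 1\{W_k>\kappa\}\le W_k^2/\kappa.\tag{4}$$
Besides $y_t^\pm$, we use the targets
$$g_t^\pm=R_{t+1}+\gamma\bar V_{k(t)}^\pm(S_{t+1}),\qquad e_t^\pm=y_t^\pm-g_t^\pm,\qquad z_t^\pm=V_{k(t)}^\pm(S_{t+1})^2 .$$

**Restarted Regressions** In each epoch we run (1), from $\Sigma=I$ and zero weights, on the six targets $y^\pm,e^\pm,z^\pm$. At the start of step $t$, the matrix is $\Sigma_t$ and the fitted functions are $\hat y_t^\pm,\hat e_t^\pm,\hat z_t^\pm$. The *coarse* prediction has centers $\hat y_t^\pm$ and radius
$$b_t^{\rm c}(x)=\beta H\|\phi(x)\|_{\Sigma_t^{-1}}.$$

**Persistent Regression** Over the whole run we maintain
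$$\Lambda_t=\frac I{H^2}+\sum_{i<t}\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad \hat g_t^\pm(x)=\phi(x)^\top\Lambda_t^{-1}\sum_{i<t}\frac{\phi_ig_i^\pm}{\sigma_i^2}.$$
The weights use a variance estimate $\nu_t$:
$$\nu_t=\max_\pm\big\{\hat z_t^\pm(X_t)-\mathrm{clip}(\hat y_t^\pm(X_t);0,H)^2\big\}+3Hb_t^{\rm c}(X_t)+2H,$$
$$\sigma_t^2=\max\big\{2(\nu_t)_++2,\ D\|\phi_t\|_{\Lambda_t^{-1}}\big\}.\tag{5}$$
The *fine* prediction has centers $\hat g_t^\pm+\hat e_t^\pm$ and radius
$$b_t^{\rm f}(x)=\beta\|\phi(x)\|_{\Lambda_t^{-1}}+\beta\kappa\|\phi(x)\|_{\Sigma_t^{-1}}.$$

At each $x$, SWQL uses the prediction with the smaller radius. The triple at $t+$ is defined in the same way, with transition $t$ included. Within an epoch both matrices increase, by $\mathcal F_t$-measurable increments, so the requirements of Definition 3.1 hold.

**Complexity** All regressions admit rank-one updates. A refresh stores two matrices and a constant number of vectors. The functions $Q_k^\pm$ and $\bar V_k^\pm$ are evaluated on demand, in one pass over these records. In epoch $k$, SWQL thus stores $O(kd^2)$ real numbers and uses $O(k|\mathcal A|d^2)$ operations per step.

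## 5 Theoretical Analysis

We first show that the refresh rule reduces exploration to regression with fixed targets.

**Theorem 5.1.** *Run Algorithm 1 with any predictor, under Assumption 2.1. With probability at least $1-14Te^{-\iota}$, the following holds for every $\tau\le T$ such that the predictor is valid until $\tau$. We have $L_t\le q^*\le U_t$ for all $t\le\tau$, the number of epochs satisfies $k(\tau)\le M$, and*
$$\sum_{t\le\tau}\Delta_t\le12\sum_{t\le\tau}b_t(X_t)+40MH^2\iota,\tag{6}$$
$$\sum_{t\le\tau}PW_{k(t)}^2(X_t)\le192H^2\sum_{t\le\tau}b_t(X_t)^2+46MH^4\iota.\tag{7}$$

Inequality (7) limits how much the targets of the persistent regression can drift. This leads to our main result.

**Theorem 5.2.** *Under Assumption 2.1, SWQL satisfies the following with probability at least $1-\delta$.*

1. *For all $t\le T$ we have $L_t\le q^*\le U_t$ everywhere, and $\sum_{t\le T}\big(U_t(X_t)-L_t(X_t)\big)^2\le2D$.*
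2. *It stores $O(d^3H\iota)$ real numbers and uses $O(|\mathcal A|d^3H\iota)$ operations per step.*
3. *Its regret satisfies*
$$\mathrm{Reg}(T)=O\Big(\min\Big\{dH^{3/2}\iota^2\sqrt T+d^{9/2}H^6\iota^6,\ \ d^{3/2}H^{5/2}\iota^2\sqrt T\Big\}\Big).$$

The second bound has the same dependence on $H$ and $T$ as the bound for MWQL, with no dependence on $|\mathcal S|$ or $|\mathcal A|$.

The first bound is optimal for large $T$, up to logarithms. Zhou, He and Gu [7] prove the following for $\gamma\ge2/3$ and $T$ above a polynomial in $d$ and $H$. Every algorithm has $\mathbb E\,\mathrm{Reg}(T)=\Omega(dH^{3/2}\sqrt T)$ on some two-state MDP with actions $a\in\{\pm1\}^{d-1}$. In their instances, the transition probability out of the first state is affine in $a$, and nothing else depends on $a$. For $d\ge3$ these instances satisfy Assumption 2.1 in dimension $d+1$, with features $(1,a/\sqrt{d-1},0)/\sqrt2$ in the first state and $(0,0,1)$ in the second.

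We also obtain a counterpart of [1, Theorem 5.2] for continuous state spaces. The *average loss* is
$$\mathcal L=\frac1T\sum_{t=1}^T\Big(v^*(S_t)-\sum_{i=t}^T\gamma^{i-t}R_{i+1}\Big).$$

**Corollary 5.1.** *For any $\epsilon\in(0,H]$ there is $T=\widetilde O\big(d^2H^3/\epsilon^2+d^{9/2}H^6/\epsilon\big)$ such that SWQL has $\mathcal L\le\epsilon$ with probability at least $1-\delta$.*

## 6 Related Works

Several methods propagate uncertainty through value updates and apply to continuous domains, without regret guarantees there. They include the uncertainty Bellman equation [8], E-values [9] and Wasserstein Actor-Critic [10]. RandQL [11] has guarantees in metric spaces, at nonparametric rates. Recent analyses of count-free ensembles [12] and of classical online Q-learning [13] are tabular, and both leave function approximation open.

In episodic linear MDPs, LSVI-UCB [3] has regret of order $d^{3/2}\sqrt T$, and [4, 5] reach the minimax rate. The infinite-horizon algorithms of [14, 15] have regret of order $d^{3/2}\sqrt T$. All of these regress again on stored data. The closest work in terms of memory is [6], which combines second-order Q-learning, target networks and policy replay. It requires episodes, and its regret is also of order $d^{3/2}\sqrt T$. Minimax rates are known for discounted linear *mixture* MDPs [16], a different class in which the entire transition model has $d$ parameters.

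Several of our tools come from earlier work:

- The split into reference and residual is due to Zhang, Zhou and Ji [17]. Fixing the reference once the upper and lower bounds are close is due to Li et al. [18].
- Ji and Li [19] use a tabular measure of staleness to switch policies.
- The weights (5) combine variance weighting [16] with the corruption-robust weighting of [20].
- Lemma B.2 follows the arguments of [21, 22].
- The volume in Appendix A is, up to a constant, the characteristic function of a cone, familiar from interior-point methods [23].

Our contributions are the refresh rule (3), the use of this volume to bound the number of refreshes, and the resulting guarantees.

## 7 Discussion and Conclusions

In a linear MDP, propagated uncertainty can take over the role that visit counts play in MWQL: it tells the learner when to forget. As a result, storing transitions does not improve the leading term of the minimax regret, up to logarithms.

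The result has limits. Like MWQL, SWQL explores optimistically and adds an explicit sampling radius, so we make no claim about unmodified WQL or posterior sampling. We assume exact linearity and count memory in real numbers. The constants and the lower-order term are large, and specialized algorithms have better bounds in tabular problems. The optimal lower-order term and the smallest sufficient memory remain open.

## Index of the Appendix

- Appendix A proves the volume inequality.
- Appendix B proves the results of Section 5.

## A Details on Decreasing Chains

*Proof of Proposition 3.1.* We may assume that the features span $\mathbb R^d$, since restricting to their span only lowers the exponent. Write $f_k=\langle\phi,\theta_k\rangle$ and define
$$B_k=\mathrm{conv}\{\phi(x)/f_k(x):x\in\mathcal S\times\mathcal A\},\qquad K_k=\mathrm{conv}(\{0\}\cup B_k).$$
The set $B_k$ lies in the hyperplane $\{z:\langle z,\theta_k\rangle=1\}$. Thus $K_k$ is a pyramid with apex $0$ and base $B_k$. It is bounded and has positive volume. Since $f_{k+1}\le f_k$, we have $K_k\subseteq K_{k+1}$.

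Fix $x$ and put $\rho=f_k(x)/f_{k+1}(x)\ge1$. The point $z=\phi(x)/f_{k+1}(x)$ belongs to $K_{k+1}$ and satisfies $\langle z,\theta_k\rangle=\rho$. By convexity, $K_{k+1}$ also contains the pyramid with apex $z$ and base $B_k$. This pyramid lies on the other side of the hyperplane, and its height is $\rho-1$ times that of $K_k$. Adding the two volumes and taking the supremum over $x$ gives
$$\mathrm{vol}(K_{k+1})\ge\mathrm{vol}(K_k)\sup_x\frac{f_k(x)}{f_{k+1}(x)}.$$
Finally, $K_{n+1}\subseteq\bar\rho K_1$ with $\bar\rho=\sup_xf_1(x)/f_{n+1}(x)$. Hence $\mathrm{vol}(K_{n+1})\le\bar\rho^{\,d}\,\mathrm{vol}(K_1)$, and the claim follows. $\square$

## B Proofs and Derivations

Throughout, $\lambda=1/(8H)$, and $\mathbb E_t$ and $\mathrm{Var}_t$ are conditional on $\mathcal F_t$. The notation $PW^p$ means $P(W^p)$.

### B.1 Concentration

**Lemma B.1.** *Fix $\zeta>0$. Let $N_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E_tN_t=0$ and $|N_t|\le1/\zeta$. With probability at least $1-e^{-\iota}$, for all $n$,*
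$$\sum_{t\le n}N_t\le\zeta\sum_{t\le n}\mathbb E_tN_t^2+\iota/\zeta.$$

*Proof.* We have $e^u\le1+u+u^2$ for $|u|\le1$. So $\exp\big(\sum_{t\le n}(\zeta N_t-\zeta^2\mathbb E_tN_t^2)\big)$ is a supermartingale. Apply Ville's inequality. $\square$

Let $Y_t\in[0,B]$ be $\mathcal F_{t+1}$-measurable, so that $\mathrm{Var}_tY_t\le B\,\mathbb E_tY_t$. Apply the lemma with $\zeta=\lambda/B$, for both signs and every starting time. With probability at least $1-2Te^{-\iota}$, every interval $I\subseteq\{1,\dots,T\}$ satisfies
$$\Big|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\Big|\le\lambda\sum_{t\in I}\mathbb E_tY_t+8HB\iota.\tag{8}$$

**Lemma B.2.** *Let $\psi_t$ be $\mathcal F_t$-measurable with $\|\psi_t\|_2\le1$. Let $\Gamma_1\in\{I,H^{-2}I\}$, $\Gamma_{t+1}=\Gamma_t+\psi_t\psi_t^\top$ and $u_t=\|\psi_t\|_{\Gamma_t^{-1}}$. If $u_t\le1$ for all $t$, then $\sum_{t\le T}u_t^2\le2d\iota$.*

*Suppose also that $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\varepsilon_t=0$, $\mathbb E_t\varepsilon_t^2\le1$ and $|\varepsilon_t|u_t\le1$. Then, with probability at least $1-e^{-\iota}$,*
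$$\Big\|\sum_{i<t}\varepsilon_i\psi_i\Big\|_{\Gamma_t^{-1}}\le10\sqrt d\,\iota\qquad\text{for all }t\le T+1.$$

*Proof.* First,
$$\sum_tu_t^2\le2\sum_t\log(1+u_t^2)=2\log\frac{\det\Gamma_{T+1}}{\det\Gamma_1}\le2d\log(1+H^2T)\le2d\iota.$$
Put $\Psi_t=\sum_{i<t}\varepsilon_i\psi_i$, $Z_t=\|\Psi_t\|^2_{\Gamma_t^{-1}}$ and $\rho=10\sqrt d\,\iota$. Since $\Gamma_{t+1}\succeq\Gamma_t$,
$$Z_{t+1}\le Z_t+2\varepsilon_t\psi_t^\top\Gamma_{t+1}^{-1}\Psi_t+\varepsilon_t^2u_t^2,\qquad |\psi_t^\top\Gamma_{t+1}^{-1}\Psi_t|\le u_t\sqrt{Z_t}.$$
Define
$$N_t=\mathbf 1\{Z_t\le\rho^2\}\big(2\varepsilon_t\psi_t^\top\Gamma_{t+1}^{-1}\Psi_t+(\varepsilon_t^2-\mathbb E_t\varepsilon_t^2)u_t^2\big).$$
Then $|N_t|\le2\rho+1\le3\rho$ and $\mathbb E_tN_t^2\le8\rho^2u_t^2+2u_t^2\le10\rho^2u_t^2$. Lemma B.1 with $\zeta=1/(4\rho\sqrt d)$ bounds all partial sums of $N_t$ by $9\rho\sqrt d\,\iota=90d\iota^2$. If $Z_1,\dots,Z_t\le\rho^2$, it follows that $Z_{t+1}\le90d\iota^2+2d\iota\le\rho^2$. Induction completes the proof. $\square$

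### B.2 Optimism and Number of Epochs

*Proof of Theorem 5.1.* Let $E_k=(V_k^+-v^*)_+$. With $k=k(t)$, define the auxiliary width
$$\widetilde W_t(s)=\Big(\max_a\min\{Q_k^+,\mathcal BV_k^++2b_{t+}\}(s,a)-\max_a\max\{Q_k^-,\mathcal BV_k^--2b_{t+}\}(s,a)\Big)_+ .$$
It is $\mathcal F_t$-measurable, and $0\le\widetilde W_t\le W_k$. Let $\mathcal E_1$ be the event that (8) holds for the seven sequences
$$W_{k(t)}(S_{t+1})^p,\quad \widetilde W_t(S_{t+1})^p\quad(p=1,2),\qquad E_{k(t)}(S_{t+1}),\qquad v^*(S_{t+1})^2,\qquad \ell_{t+1},$$
with $B=H$ or $B=H^2$ as appropriate. Its probability is at least $1-14Te^{-\iota}$. We work on $\mathcal E_1$ and assume validity until $\tau$.

**Step 1: optimism.** Suppose $Q_k^-\le q^*\le Q_k^+$, which is true for $k=1$. Then $\mathcal BV_k^-\le q^*\le\mathcal BV_k^+$, so every valid triple has $c^--b\le q^*\le c^++b$. A refresh at a step $t<\tau$ therefore gives
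$$Q_{k+1}^+=\min\{Q_k^+,c_{t+}^++b_{t+}\}\ge q^*,\qquad Q_{k+1}^-=\max\{Q_k^-,c_{t+}^--b_{t+}\}\le q^*.\tag{9}$$
By induction, $L_t\le q^*\le U_t$ and $0\le w_t\le W_{k(t)}(S_t)$ for all $t\le\tau$.

**Step 2: one epoch.** Fix $k\le k(\tau)$ and $p\in\{1,2\}$. Sums now run over the steps $t\le\tau$ of epoch $k$. Put
$$\Phi=\sum_tPW_k^p(X_t),\qquad h=H^{p+1}\iota.$$
Greedy action selection and validity give
$$w_t\le U_t(X_t)-L_t(X_t)\le\gamma PW_k(X_t)+8b_t(X_t).$$
The right side is a convex combination of $PW_k(X_t)$ and $8Hb_t(X_t)$. By Jensen's inequality,
$$\sum_tw_t^p\le\sum_t\big(U_t(X_t)-L_t(X_t)\big)^p\le\gamma\Phi+J_p.\tag{10}$$
Shifting the time index by one changes a sum of $W_k^p$ by at most $H^p$. So (8) gives
$$\Big|\sum_tW_k(S_t)^p-\Phi\Big|\le\lambda\Phi+9h.\tag{11}$$

**Step 3: a refresh makes progress.** Suppose epoch $k$ ends at $t_1<\tau$ because (3) holds for this $p$. By (3) and (11),
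$$\sum_tw_t^p=\sum_tW_k(S_t)^p-G_p\le(1+\lambda)\Phi-J_p-21h.$$
Averaging with (10) eliminates $J_p$:
$$\sum_tw_t^p\le\frac{1+\gamma+\lambda}2\,\Phi-\frac{21}2h.\tag{12}$$

We make two comparisons with $\widetilde W_t$, for $t$ in the epoch.

- Validity, (9) and $b_{t_1+}\le b_{t+}$ give $Q_{k+1}^+\le\min\{Q_k^+,\mathcal BV_k^++2b_{t+}\}$. The symmetric bound holds for $Q_{k+1}^-$. Hence $W_{k+1}\le\widetilde W_t$.
- If $t<t_1$, then $b_{t+1}=b_{t+}$, and validity gives $c_{t+1}^++3b_{t+1}\ge\mathcal BV_k^++2b_{t+}$. The symmetric bound holds for the lower particle. Hence $\widetilde W_t(S_{t+1})\le w_{t+1}$.

Use these comparisons, (8) with $\widetilde W_t\le W_k$, and then (12):
$$\sum_tPW_{k+1}^p(X_t)\le\sum_tP\widetilde W_t^p(X_t)\le\sum_tw_t^p+\lambda\Phi+9h\le\Big(1-\frac1{4H}\Big)\Phi-1.$$
The last step uses $(1+\gamma+3\lambda)/2=1-5/(16H)$ and $h\ge1$.

Let $f_j=P(W_j^p+1/T)$. These functions are linear in $\phi$, decrease with $j$, and take values in $[1/T,H^2+1/T]$. The epoch has at most $T$ steps, so
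$$\sum_tf_{k+1}(X_t)\le\Big(1-\frac1{4H}\Big)\sum_tf_k(X_t).$$
Consequently $\sup_xf_k(x)/f_{k+1}(x)\ge e^{1/(4H)}$. By Proposition 3.1, at most $4dH\log(1+H^2T)\le4dH\iota$ epochs end this way for each $p$. Thus $k(\tau)\le8dH\iota+1\le M$.

**Step 4: widths.** Return to an arbitrary epoch, truncated at $\tau$. Condition (3) failed before its last step, so
$$G_p\le J_p+31h.\tag{13}$$
Combining (10), (11) and (13) gives $(1-\lambda-\gamma)\Phi\le2J_p+40h$. Since $1-\lambda-\gamma=7/(8H)$, we get $\Phi\le3HJ_p+46Hh$. Take $p=2$ and sum over epochs to obtain (7).

**Step 5: gaps.** Validity gives
$$U_t(X_t)\le q^*(X_t)+\gamma PE_k(X_t)+4b_t(X_t).$$
Since $\max_aL_t(S_t,a)\ge V_k^-(S_t)$, we also have $U_t(X_t)\ge V_k^+(S_t)-(W_k(S_t)-w_t)$. Therefore
$$\Delta_t\le\gamma PE_k(X_t)-E_k(S_t)+\big(W_k(S_t)-w_t\big)+4b_t(X_t).$$
By (8), $\sum_tE_k(S_t)\ge(1-\lambda)\sum_tPE_k(X_t)-9H^2\iota$, and $1-\lambda\ge\gamma$. Using (13) with $p=1$, the gaps of the epoch sum to at most $12\sum_tb_t(X_t)+40H^2\iota$. Summing over epochs gives (6). $\square$

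### B.3 Validity of the Predictor

**Lemma B.3.** *With probability at least $1-(20T+2)e^{-\iota}$, the event $\mathcal E_1$ holds, the predictor of Section 4 is valid until $T$, and*
$$\sum_{t\le T}\|\phi_t\|^2_{\Sigma_t^{-1}}\le18d^2H\iota^2,\qquad \sum_{t\le T}b_t^{\rm c}(X_t)^2\le2592d^3H^3\iota^4,\qquad \sum_{t\le T}PW_{k(t)}^2(X_t)\le D.\tag{14}$$
*On the same event, for all $t\le T$,*
$$\max_\pm\mathrm{Var}_ty_t^\pm\le\nu_t\le\max_\pm\mathrm{Var}_ty_t^\pm+6Hb_t^{\rm c}(X_t)+4H.\tag{15}$$

*Proof.* **Restarted regressions.** Fix $t_0\le T$. Consider the regressions that start at $t_0$ and keep the value functions of epoch $k(t_0)$ until time $T$. These functions are $\mathcal F_{t_0}$-measurable. If an epoch starts at $t_0$, these regressions agree with the algorithm's throughout that epoch.

The targets $y^\pm$, $e^\pm$ and $z^\pm$ lie in intervals of length $B=H$, $\kappa$ and $H^2$, respectively; for $e^\pm$ this is (4). Each has conditional mean $\langle\phi_t,\theta\rangle$ with $\|\theta\|_2\le\sqrt dB$. Apply Lemma B.2 to the noise divided by $B$. The prediction error at any $x$ is then at most
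$$\big(10\sqrt d\,\iota B+\|\theta\|_2\big)\|\phi(x)\|_{\Sigma^{-1}}\le\beta B\|\phi(x)\|_{\Sigma^{-1}}.\tag{16}$$
The union bound over $t_0$ and the six targets costs $6Te^{-\iota}$. In particular, all coarse predictions are valid.

**Variance estimates.** Let $V=V^\pm_{k(t)}$. We have $|y_t^\pm-V(S_{t+1})|\le1$, so $|(y_t^\pm)^2-z_t^\pm|\le2H$. By (16),
$$\big|\hat z_t^\pm(X_t)-\mathrm{clip}(\hat y_t^\pm(X_t);0,H)^2-\mathrm{Var}_ty_t^\pm\big|\le3Hb_t^{\rm c}(X_t)+2H.$$
This proves (15). Together with (4), it gives $\mathrm{Var}_tg_t^\pm\le2\nu_t+2\kappa^2\le\sigma_t^2$.

**Noise in the persistent regression.** For each sign, apply Lemma B.2 with $\Gamma_t=\Lambda_t$ and
$$\psi_t=\frac{\phi_t}{\sigma_t},\qquad \varepsilon_t=\frac{g_t^\pm-\mathbb E_tg_t^\pm}{\sigma_t}\,\mathbf 1\{\mathrm{Var}_tg_t^\pm\le\sigma_t^2\}.$$
Its conditions hold because (5) and $\|\phi_t\|_{\Lambda_t^{-1}}\le H$ give $u_t^2\le H/D\le1$ and $|\varepsilon_t|u_t\le H/D\le1$. This costs $2e^{-\iota}$. On the event of (16), all the indicators equal one.

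**Induction.** We work on the intersection of these events with $\mathcal E_1$. The first triple is valid, because its centers are zero and both radii are at least $\sqrt dH\|\phi(x)\|_2$.

Suppose the predictor is valid until $\tau$. Theorem 5.1 gives at most $M$ epochs. By Lemma B.2, each contributes at most $2d\iota$ to the first sum in (14). This proves the first two bounds of (14) for sums up to $\tau$. The third follows from (7), since $b_t\le b_t^{\rm c}$ and $192\cdot2592+46\cdot9<5\cdot10^5$.

Now let $k\in\{k(\tau),k(\tau+1)\}$. Write $\mathcal B\bar V_k^\pm=\langle\phi,\theta\rangle$, where $\|\theta\|_2\le\sqrt dH$. For $i\le\tau$ we have $\mathbb E_ig_i^\pm=\langle\phi_i,\theta\rangle+\chi_i$, with
$$\chi_i=\gamma P\big(\bar V_{k(i)}^\pm-\bar V_k^\pm\big)(X_i).$$
By (4) and the third bound of (14), $\sum_{i\le\tau}|\chi_i|\le D/\kappa=D\sqrt d$. By (5), $\|\phi_i\|_{\Lambda_{\tau+1}^{-1}}/\sigma_i^2\le1/D$. The weight vector $\hat\theta$ of $\hat g^\pm_{\tau+1}$ therefore satisfies
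$$\|\hat\theta-\theta\|_{\Lambda_{\tau+1}}=\Big\|\sum_{i\le\tau}\varepsilon_i\psi_i+\sum_{i\le\tau}\frac{\chi_i\phi_i}{\sigma_i^2}-\frac\theta{H^2}\Big\|_{\Lambda_{\tau+1}^{-1}}\le10\sqrt d\,\iota+\sqrt d+\sqrt d\le\beta.$$
Finally, $\mathcal BV_k^\pm=\mathcal B\bar V_k^\pm+\gamma P(V_k^\pm-\bar V_k^\pm)$, and (16) controls the estimate of the second term. The fine predictions at $\tau+$ and $\tau+1$ are thus valid, which completes the induction. $\square$

### B.4 Main Result

*Proof of Theorem 5.2.* We work on the event of Lemma B.3, which has probability at least $1-\delta$. Theorem 5.1 applies with $\tau=T$.

For part 1, sum (10) over epochs with $p=2$. By (14), the result is at most $D+64H\cdot2592d^3H^3\iota^4\le2D$. Part 2 follows from $k(T)\le M$ and the complexity count in Section 4. We now prove part 3.

**From gaps to regret.** We have $\ell_t=\Delta_t+\gamma\mathbb E_t\ell_{t+1}$. By (8),
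$$(1-\lambda)\sum_t\mathbb E_t\ell_{t+1}\le\mathrm{Reg}(T)+9H^2\iota.$$
Since $\gamma/(1-\lambda)\le1-7/(8H)$, it follows that
$$\mathrm{Reg}(T)\le\frac{8H}7\Big(\sum_t\Delta_t+9H^2\iota\Big).\tag{17}$$

**The coarse bound.** By (6), (14) and the Cauchy–Schwarz inequality,
$$\sum_t\Delta_t=O\big((dH)^{3/2}\iota^2\sqrt T+dH^3\iota^2\big).$$
For $T\ge H^3$ the first term dominates, and (17) gives the second bound of part 3. For $T<H^3$, that bound follows from $\mathrm{Reg}(T)\le HT\le H^{5/2}\sqrt T$.

**Total variance.** The inequality $b\le1+b^2$, together with (6) and (14), gives
$$H\sum_tb_t^{\rm c}(X_t)=O(HT+D),\qquad H\sum_t\Delta_t=O(HT+D).\tag{18}$$
Let $y_t^*=R_{t+1}+\gamma v^*(S_{t+1})$. We have $(y_t^*)^2\le v^*(S_{t+1})^2+2H$ and $q^*(X_t)^2\ge v^*(S_t)^2-2H\Delta_t$. Hence
$$\mathrm{Var}_ty_t^*\le\mathbb E_tv^*(S_{t+1})^2-v^*(S_t)^2+2H+2H\Delta_t.$$
By (8), the first two terms sum over $t$ to at most $HT/8+9H^3\iota$. Using (18),
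$$\sum_t\mathrm{Var}_ty_t^*=O(HT+D).\tag{19}$$
Since $|V_k^\pm-v^*|\le W_k$, we have $\mathrm{Var}_ty_t^\pm\le2\mathrm{Var}_ty_t^*+2PW_{k(t)}^2(X_t)$. Then (14), (15), (18) and (19) give $\sum_t(2\nu_t+2)=O(HT+D)$.

**The fine bound.** Let $u_t=\|\phi_t\|_{\Lambda_t^{-1}}/\sigma_t$, so that $\sum_tu_t^2\le2d\iota$. Depending on which term attains the maximum in (5), $\|\phi_t\|_{\Lambda_t^{-1}}$ equals either $u_t\sqrt{2\nu_t+2}$ or $Du_t^2$. By the Cauchy–Schwarz inequality,
$$\sum_t\|\phi_t\|_{\Lambda_t^{-1}}=O\Big(\sqrt{d\iota(HT+D)}+Dd\iota\Big).$$
By (14), we also have $\beta\kappa\sum_t\|\phi_t\|_{\Sigma_t^{-1}}\le12\iota\sqrt{18d^2H\iota^2T}$. Therefore
$$\sum_tb_t(X_t)\le\sum_tb_t^{\rm f}(X_t)=O\big(d\iota^2\sqrt{HT}+d^{9/2}H^5\iota^6\big).$$
By (6), $\sum_t\Delta_t$ obeys the same bound. Substituting it into (17) gives the first bound of part 3. $\square$

*Proof of Corollary 5.1.* Let $\xi_i=y_i^*-q^*(X_i)$ and $\omega_i=\sum_{t=1}^i\gamma^{i-t}\le H$. Telescoping the identity $v^*(S_i)-R_{i+1}-\gamma v^*(S_{i+1})=\Delta_i-\xi_i$ gives
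$$T\mathcal L\le H\sum_i\Delta_i-\sum_i\omega_i\xi_i+H^2 .$$
Apply Lemma B.1 to $-\omega_i\xi_i$ with $\zeta=1/(H^2+H^{3/2}\sqrt T)$. By (19),
$$-\sum_i\omega_i\xi_i=O\big(\iota H^{3/2}\sqrt T+D\big).$$
The total failure probability is at most $(20T+3)e^{-\iota}\le\delta$. With the fine bound on $\sum_i\Delta_i$, we obtain
$$\mathcal L=O\Big(\frac{dH^{3/2}\iota^2}{\sqrt T}+\frac{d^{9/2}H^6\iota^6}T\Big),$$
which is at most $\epsilon$ for a value of $T$ of the stated order. $\square$
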